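# Confidence Intervals from Nearest Neighbor Imputed Data without Imputation Flags

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing confidence intervals under nearest neighbor imputation (NNI) require knowing which values were imputed. We study when the completed file is enough, with response indicators, donors and response rates withheld and the matching variable masked. We assume independent units, missingness at random, bounded noninformative weights, a covariate density bounded above and below, response probabilities bounded below, sub-Gaussian errors and a Lipschitz-type condition. The released covariates are assumed to say nothing about the outcome beyond what the matching variable says. For a scalar matching variable we prove three results. First, for a continuous outcome, intervals for the mean and quantiles with asymptotically exact coverage can be computed even if the matching variable carries additive noise of any size and unknown distribution. Second, let the outcome be arbitrary, and let the matching variable be known only to within $1/B$ and only as one of $M$ candidates. An asymptotically exact interval for the mean can be computed if $n^{1/3}+\log n\log M\ll B\le n/\log n$. Third, if $B\ll n^{1/3}+\log M/\log n$, a binary NNI file with any fixed response rate can be asymptotically indistinguishable from a file without nonresponse, and no uniformly consistent variance estimator exists. Our variance estimators are also consistent for multivariate matching variables and for a class of donor rules that need not be known to the analyst.

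*Key words and phrases:* Disclosure limitation, hot deck, measurement error, public-use data, quantiles, variance estimation.

## 1. Introduction

Suppose that a survey records a covariate $x_j$ for each of $n$ units but obtains the variable of interest $y_j$ for only some of them. Nearest neighbor imputation (NNI) gives each nonrespondent the $y$-value of the respondent whose covariate is closest. The completed file looks like a fully observed sample. Its mean $\hat\mu$, however, is more variable than the mean of such a sample, because some values have been used several times. An interval

$$\hat\mu\pm z_\alpha\hat\sigma/\sqrt n,\qquad z_\alpha=\Phi^{-1}(1-\alpha/2),\tag{1}$$

where $\Phi$ is the standard normal distribution function, has the right coverage only if $\hat\sigma$ accounts for this reuse.

Chen and Shao (2000, 2001) proved consistency of NNI estimators and developed jackknife variance estimators. For a scalar covariate, Shao and Wang (2008) justified intervals of the form (1) and Woodruff intervals for quantiles. Abadie and Imbens (2006) gave a parallel theory for matching estimators. Later work includes Kim, Fuller and Bell (2011), Yang and Kim (2019), Galvao, Hounyo and Lu (2026), and Yu, D'Agostino McGowan and Williamson (2026). These procedures use the response indicators, or *imputation flags*, together with the donors or the variables that determine them.

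An analyst outside the agency may have none of this. Flags may be dropped from a public file, donors are seldom identified, and matching variables such as size and location are rounded or perturbed to protect confidentiality. If several covariates are reduced to one combination, as Shao and Wang (2008) suggest in closing, that combination may not be published. The needs of such analysts are a main reason for multiple imputation (Rubin (1987)). For a single imputation without flags, the closest work we know is Chen and Shao (1999) on the random hot deck, where the variance inflation is governed by the response rates of the imputation classes. Under NNI it depends on two unknown functions of $x$, the response probability and the conditional variance of $y$.

The purpose of this paper is to determine when an NNI file supplies its own standard errors. The answer depends on whether $y$ is continuous. All of the following statements are under the assumptions of Section 2.

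If $y$ is continuous, tied values show which records share a donor, although not which of them is the donor. These records have almost the same $x$, so their masked covariates are repeated measurements of it. This leads to a variance estimator that is asymptotically conservative for a broad class of masks. It is consistent if, in addition, the distribution of the masked covariate determines that of $x$. Every additive noise qualifies, and the analyst need not know its distribution.

If $y$ is categorical, ties no longer identify donors, and imputation is visible only as excess agreement among neighbors. We measure this agreement in small cells and maximize over all candidate reconstructions of $x$. For a scalar $x$ released in $B$ equal bins, the resulting estimator is consistent when $B/n^{1/3}\to\infty$, and no estimator is uniformly consistent when $B/n^{1/3}\to0$. If $x$ is only known to be one of $M$ candidates, the threshold becomes $n^{1/3}+\log M$, up to a factor $\log n$ in the second term.

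Several ingredients have a history in other settings. Repeated measurements are used to identify latent structure in Kotlarski (1967) and Hu and Schennach (2008). Variance estimation from blocks or nearby pairs appears in Carlstein (1986) and Conley (1999). The confounding of correlated errors with a rough mean is reviewed by Opsomer, Wang and Yang (2001), and random mean functions give lower bounds for variance estimation in Wang, Brown, Cai and Levine (2008).

Section 2 sets out the model. The two variance estimators and the intervals for the mean are in Section 3, and quantiles are treated in Section 4. Section 5 proves the impossibility result. Limitations are discussed in Section 6.

## 2. Notation and Assumptions

We consider one imputation class and a one-stage sample drawn independently of the superpopulation. We condition on the selected units and label them $1,\dots,n$. The survey weights $w_j>0$ are scaled to have average one and are bounded by a constant $C_0$. Let $a_j$ be the response indicator and $\mathcal R=\{i:a_i=1\}$. The matching variable $x_j$ lies in $[0,1]^d$, and $|\cdot|$ denotes the maximum norm.

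Unit $j$ has donor $D(j)\in\mathcal R$, with $D(j)=j$ for a respondent, and completed value $\tilde y_j=y_{D(j)}$. Any fixed convention may be used on the exponentially unlikely event that $\mathcal R$ is empty. The *family* of $i\in\mathcal R$ is $\mathcal S_i=\{j:D(j)=i\}$. It has size $N_i$ and weight $W_i=\sum_{j\in\mathcal S_i}w_j$.

The analyst sees only the *file*

$$(w_j,u_j,\tilde y_j),\qquad j=1,\dots,n,$$

where $u_j$ is the covariate information released for unit $j$. The target is $\mu=E(y)$, and the point estimator is $\hat\mu=n^{-1}\sum_jw_j\tilde y_j$. Write $m(x)=E(y|x)$, $v(x)=\mathrm{Var}(y|x)$ and $\varepsilon_j=y_j-m(x_j)$. Let $\mathcal F$ be the $\sigma$-field generated by $D$ and all $(x_j,a_j,u_j)$.

**Assumption A.** The $(x_j,y_j,a_j)$ are i.i.d. For a constant $c_0>0$, the density of $x$ lies between $c_0$ and $1/c_0$ on $[0,1]^d$, and $P(a=1|x,y)=\pi(x)\ge c_0$. Given $\mathcal F$, the $y_j$ are independent, and $y_j$ has the distribution of $y$ given $x=x_j$.

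The last sentence says that donors are chosen without looking at $y$, and that the released covariates add nothing to $x$ in predicting $y$. The latter is automatic when $u_j$ is a rounded or independently perturbed copy of $x_j$. When $x_j$ is an undisclosed function of $u_j$, it is an index model.

**Assumption B.** We have $|m|\le C_0$ and $E\{\exp(\varepsilon^2/C_0^2)|x\}\le2$. There is a function $\Lambda$ with $E\Lambda(x)^2\le C_0^2$ such that

$$|m(x)-m(x')|\le\{\Lambda(x)+\Lambda(x')\}\,|x-x'|\quad\text{for all }x,x'.$$

A constant $\Lambda$ gives the Lipschitz condition of Shao and Wang (2008).

**Assumption C.** With $r_n=(\log n/n)^{1/d}$,

$$\max_j|x_{D(j)}-x_j|=O_p(r_n),\qquad \sum_{i\in\mathcal R}N_i^4=O_p(n).$$

The analyst need not know which such rule was used. Unless it is said to be fixed, the superpopulation may change with $n$ while $d$, $c_0$ and $C_0$ stay the same. The letters $c$ and $C$ denote generic positive constants.

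The error of $\hat\mu$ is

$$\hat\mu-\mu=\frac1n\sum_jw_j\{m(x_j)-\mu\}+\frac1n\sum_{i\in\mathcal R}W_i\varepsilon_i+\Delta_n,\tag{2}$$

where $\Delta_n=n^{-1}\sum_jw_j\{m(x_{D(j)})-m(x_j)\}$ is the matching bias. The quantity to be estimated is

$$\sigma_n^2=\mathrm{Var}\{m(x)\}\,\frac1n\sum_jw_j^2+T_n,\qquad T_n=\frac1n\sum_{i\in\mathcal R}W_i^2v(x_i).\tag{3}$$

This is a scaled conditional version of formula (19) in Shao and Wang (2008). The next lemma adapts known facts (Abadie and Imbens (2006) and Shao and Wang (2008)) to our assumptions.

**Lemma 1.** *Suppose that Assumptions A–B hold.*

*(i) Assumption C holds if every donor is one of the $k$ nearest respondents in a fixed norm, with $k$ fixed.*

*(ii) Under Assumption C, $\max_iN_i=O_p(\log n)$, $\hat\mu-\mu\to_p0$, and*

$$\sum_j\{m(x_{D(j)})-m(x_j)\}^2=O_p(nr_n^2\log n).\tag{4}$$

*(iii) Suppose that the rule is NNI in a fixed norm, that $\mathrm{Var}(y)$ is bounded away from zero, and that $\Delta_n=o_p(n^{-1/2})$. The last condition always holds when $d=1$. Then $\sigma_n$ is bounded away from zero and infinity in probability, and $\sqrt n(\hat\mu-\mu)/\sigma_n\to_dN(0,1)$.*

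**Proof.** Partition $[0,1]^d$ into equal cubes whose side is approximately a large constant multiple of $r_n$. Let $E_n$ be the event that every cube contains at least $k$ respondents and at most $C\log n$ units. Chernoff's inequality gives $P(E_n)\ge1-n^{-10}$ for large $n$.

(i) On $E_n$, all donor distances are at most $Cr_n$. Fix $i$ and $t\le4$ other units, and let $\rho$ be the largest of their distances to $x_i$. If all of them have donor $i$, the open ball of radius $\rho$ about the farthest contains fewer than $k$ respondents. Given these $t+1$ covariates, this has probability at most $C\exp(-cn\rho^d)$. Since $P(\rho^d\le s)\le(Cs)^t$, the unconditional probability is $O(n^{-t})$. Summing over the choices of the $t$ units gives $E(a_iN_i^4)\le C$.

(ii) The bound on $N_i$ follows from $E_n$ and the bound on donor distances. The left side of (4) is at most

$$2\max_j|x_{D(j)}-x_j|^2\,\big(1+\max_iN_i\big)\sum_j\Lambda(x_j)^2,$$

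which proves (4). Hence $\Delta_n=O_p(r_n\sqrt{\log n})$, and this is $o_p(n^{-1/2})$ when $d=1$. The first two terms in (2) are $O_p(n^{-1/2})$.

(iii) Replace one pair $(x_j,a_j)$ by an independent copy. If $E_n$ holds before and after, only families within $Cr_n$ of the old or the new position change. They contain $O(\log n)$ units in all, so $T_n$ changes by $O(\log^2n/n)$. In any case $T_n\le Cn$. The Efron–Stein inequality therefore gives $\mathrm{Var}(T_n)\to0$. Also $c_0\mathrm{Var}(y)\le E\sigma_n^2\le C$, because $W_i\ge w_i$ and $n^{-1}\sum_jw_j^2\ge1$.

Given $\mathcal F$, the characteristic function of $n^{-1/2}\sum_iW_i\varepsilon_i$ at a fixed $t$ is $\exp(-t^2T_n/2)+O(n^{-3/2}\sum_iN_i^3)$. This equals $\exp(-t^2ET_n/2)+o_p(1)$. The first term in (2) is $\mathcal F$-measurable and is an average of bounded independent variables. Thus $\sqrt n(\hat\mu-\mu)$ has characteristic function $\exp(-t^2E\sigma_n^2/2)+o(1)$, and the result follows. ∎

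## 3. Confidence Intervals for Means

By Lemma 1, it is enough to estimate $\sigma_n^2$ from the file. We first treat the case in which the families can be read from it. This happens with probability one if $y$ has no atoms, since two records then have equal completed values exactly when they have the same donor. It also happens if the file contains another atomless variable copied from the same donors.

**Assumption D.** Given $D$ and all $(x_j,y_j,a_j)$, the $u_j$ are independent vectors of fixed dimension with distributions $Q(\cdot|x_j)$, where $Q$ does not depend on $n$. The cube $[0,1]^d$ is a finite union of boxes on each of which

$$\bar h(x)=\int h(u)\,Q(du|x)$$

is $C_0$-Lipschitz whenever $h$ is 1-Lipschitz and $|h|\le1$.

Additive noise, rounding to a fixed grid, and withholding $x$ altogether are examples. Call $Q$ *identifying* if different densities of $x$ on $[0,1]^d$ always produce different distributions of $u$. Our estimator does not use $Q$.

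List the functions $\cos(t'u)$ and $\sin(t'u)$, for all vectors $t$ with rational coordinates, as $\phi_1,\phi_2,\dots$, in such a way that $\phi_k$ is $k$-Lipschitz. Repetitions are allowed. With $\ell=\lfloor\log n\rfloor$, let $\mathcal H_n$ consist of the functions $\sum_{k\le\ell}\gamma_k\phi_k$ with $\sum_k|\gamma_k|\le\ell$. Write $j\sim l$ when $j$ and $l$ are distinct members of one family. Summing over ordered pairs, define

$$U(h)=\frac1n\sum_{j\sim l}w_jw_l\{\tilde y_j-h(u_j)\}\{\tilde y_l-h(u_l)\},$$

$$\tilde\sigma^2=\frac1n\sum_jw_j^2(\tilde y_j-\hat\mu)^2+\max\Big\{0,\min_{h\in\mathcal H_n}U(h)\Big\}.\tag{5}$$

The first term in (5) is the estimator that ignores imputation. The second leaves out the pairs $j=l$, and so the masking errors, being independent across records, cancel in expectation.

**Theorem 1.** *Suppose that the superpopulation is fixed, Assumptions A–D hold, and the families can be read from the file. Let $\omega_i=W_i^2-\sum_{j\in\mathcal S_i}w_j^2\ge0$.*

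*(i) We have*

$$\tilde\sigma^2=\sigma_n^2+\min_{h\in\mathcal H_n}\frac1n\sum_{i\in\mathcal R}\omega_i\{m(x_i)-\bar h(x_i)\}^2+o_p(1).\tag{6}$$

*In particular, $\tilde\sigma^2\ge\sigma_n^2+o_p(1)$.*

*(ii) If $Q$ is identifying, then $\tilde\sigma^2-\sigma_n^2\to_p0$.*

*(iii) If $u=x+\xi$ with independent noise $\xi$, then $Q$ is identifying, whatever the distribution of $\xi$.*

**Proof.** (i) Condition on $\mathcal F_0$, the $\sigma$-field generated by $D$ and all $(x_j,a_j)$. The $y_i$ and the $u_j$ are then mutually independent. The criterion $U(h)$ is a quadratic polynomial in $(\gamma_k)$ with $O(\ell^2)$ coefficients. Each coefficient is a sum of independent contributions from the families and has conditional variance at most $Cn^{-2}\sum_iN_i^4$. It follows that

$$\sup_{h\in\mathcal H_n}|U(h)-E\{U(h)|\mathcal F_0\}|=O_p(\ell^3n^{-1/2}).$$

For distinct $j,l\in\mathcal S_i$,

$$E[\{y_i-h(u_j)\}\{y_i-h(u_l)\}|\mathcal F_0]=v(x_i)+\{m(x_i)-\bar h(x_j)\}\{m(x_i)-\bar h(x_l)\}.$$

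For $h\in\mathcal H_n$, the function $\bar h$ is bounded by $\ell$ and is $C_0\ell^2$-Lipschitz on each box. Replace $\bar h(x_j)$ and $\bar h(x_l)$ by $\bar h(x_i)$. The families contained in one box contribute a total error $O_p(\ell^3r_n)$. A family meeting two boxes has its donor within $O_p(r_n)$ of a face. There are $O_p(nr_n)$ such families, and they contribute $O_p(r_n\ell^2\log^2n)$. Hence, uniformly over $\mathcal H_n$,

$$U(h)=\frac1n\sum_i\omega_iv(x_i)+\frac1n\sum_i\omega_i\{m(x_i)-\bar h(x_i)\}^2+o_p(1).\tag{7}$$

Both sums are nonnegative, so the truncation at zero in (5) has no asymptotic effect.

The same conditional variance bound, with $\hat\mu-\mu\to_p0$, shows that the first term of (5) is

$$\frac1n\sum_jw_j^2\big[v(x_{D(j)})+\{m(x_{D(j)})-\mu\}^2\big]+o_p(1).$$

By (4) and Chebyshev's inequality, this equals

$$\frac1n\sum_i(W_i^2-\omega_i)v(x_i)+\mathrm{Var}\{m(x)\}\frac1n\sum_jw_j^2+o_p(1).$$

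Adding the minimum of (7) gives (6).

(ii) Suppose that $g\in L^{4/3}([0,1]^d)$ satisfies $\int g\bar\phi_k\,dx=0$ for all $k$. The Fourier transform of the signed measure $\int Q(\cdot|x)g(x)\,dx$ vanishes at all rational points, so that measure is zero. If $g\ne0$, its positive and negative parts, after normalization, are different densities producing the same distribution of $u$. Thus $g=0$. By the Hahn–Banach theorem, the span of the $\bar\phi_k$ is dense in $L^4$.

Given $\eta>0$, choose a finite linear combination $h$ of the $\phi_k$ with $E\{m(x)-\bar h(x)\}^4\le\eta$. It belongs to $\mathcal H_n$ for large $n$. By the Cauchy–Schwarz inequality, the minimum in (6) is at most $C(n^{-1}\sum_iN_i^4)^{1/2}\{\eta+o_p(1)\}^{1/2}$. Since $\eta$ is arbitrary, the minimum is $o_p(1)$.

(iii) The characteristic function of $\xi$ is nonzero near the origin. If two densities of $x$ give the same distribution of $x+\xi$, their Fourier transforms agree near the origin. The transforms are entire because $x$ is bounded, so the densities coincide. ∎

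We now drop the requirement that families be visible, so that $y$ may be binary. Suppose that the analyst computes $M$ *candidates* $(x_1^{(k)},\dots,x_n^{(k)})$, $k=1,\dots,M$, from the released covariates, with entries in $[0,1]^d$. Suppose also that, for a known $\delta\ge r_n$,

$$P\Big(\min_{k\le M}\max_j|x_j^{(k)}-x_j|\le\delta\Big)\to1.\tag{8}$$

Nothing is assumed about the accuracy of the other candidates. Both $M$ and $\delta$ may depend on $n$. Put

$$B=\delta^{-d},\quad K=\lceil n^{1/(d+2)}\rceil^d,\quad H=K+\log n\log M,\quad \lambda=(B/H)^{1/4},\quad J=\lceil(B/\lambda)^{1/d}\rceil^d.$$

Divide $[0,1]^d$ into $K$ equal *coarse* cubes and, separately, into $J$ equal *fine* cubes. Each candidate assigns the records to these cells. Retain a candidate if it puts at least $n/(\lambda K)$ records in every coarse cell and at most $b=\lambda n/J$ records in every fine cell. From here on, $k$ ranges over the retained candidates. If there are none, the estimator is set to zero.

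Let $\Pi_k$ be the orthogonal projection of $\mathbb R^n$ that averages within the coarse cells of candidate $k$. Let $A_k$ map $e\in\mathbb R^n$ to the vector of totals $\sum w_je_j$ over its fine cells. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Choose $\hat k$ to minimize $\|\tilde y-\Pi_k\tilde y\|$, put $\hat m=\Pi_{\hat k}\tilde y$, and define

$$\hat\sigma^2=\frac1n\sum_jw_j^2(\hat m_j-\hat\mu)^2+\frac1n\max_k\|A_k(\tilde y-\hat m)\|^2.\tag{9}$$

The reason for the maximum is that an accurate candidate keeps families together, while an inaccurate one splits them and loses their covariance. The accurate candidate need not be the one that predicts best, as $m$ may be constant.

**Theorem 2.** *Suppose that Assumptions A–C and (8) hold, and that*

$$\frac{B}{n^{d/(d+2)}+\log n\log M}\to\infty.\tag{10}$$

*Then $\hat\sigma^2-\sigma_n^2\to_p0$.*

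**Proof.** Condition (10) says that $\lambda\to\infty$. For large $n$ we have $B/\lambda\le J\le2^dB/\lambda$ and $B\le n/\log n$, so that

$$bH\le n/\lambda^2,\quad \lambda H=o(n),\quad n/J\ge2^{-d}\lambda\log n,\quad \delta J^{1/d}\to0,\quad\delta K^{1/d}\to0.\tag{11}$$

Let $k_*$ be the first candidate with error at most $\delta$; it is $\mathcal F$-measurable. Apply Chernoff's inequality to the fine cubes enlarged by $\delta$ and to the coarse cubes shrunk by $\delta$. By (11), $k_*$ is retained with probability tending to one, and we work on that event.

Write $\tilde y=m^*+G\varepsilon$, where $m_j^*=m(x_{D(j)})$, $\varepsilon=(\varepsilon_i)_{i\in\mathcal R}$ and $G_{ji}=I\{D(j)=i\}$. Then $\|G\|^2=\max_iN_i=O_p(\log n)$.

We use the Hanson–Wright inequality (Rudelson and Vershynin (2013, Theorem 1.1)) in the following form. If $\varepsilon$ has independent, centered, uniformly sub-Gaussian coordinates, $A$ is a fixed matrix and $s>0$, then with probability at least $1-2e^{-s}$,

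$$\big|\|A\varepsilon\|^2-E\|A\varepsilon\|^2\big|\le C\big(\|A\|\,\|A\|_F\sqrt s+\|A\|^2s\big).\tag{12}$$

We apply it conditionally on $\mathcal F$ to at most $2M$ matrices, with $s=\log M+5\log n$. The total failure probability is at most $4n^{-5}$, and $s\log n=O(H)$.

*Step 1: the fitted values.* Let $f=\Pi_{k_*}m^*$. Within a coarse cell of $k_*$, the true covariates differ by at most $CK^{-1/d}$. Expressing a sum of squares about a mean through pairwise differences, we see that the within-cell sum of squares of the $m(x_j)$ is at most $CK^{-2/d}\sum_j\Lambda(x_j)^2=O_p(K)$. The right side of (4) is $o_p(K)$. Thus $\|m^*-f\|^2=O_p(K)$.

Let $\Pi_k^+$ project onto the span of $f$ and the range of $\Pi_k$. Since $\|\tilde y-\hat m\|\le\|\tilde y-f\|$, we have $\|\hat m-f\|^2\le2\langle\tilde y-f,\hat m-f\rangle$, and therefore

$$\|\hat m-m^*\|\le3\|m^*-f\|+2\max_k\|\Pi_k^+G\varepsilon\|.$$

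For every retained candidate, with $\mathcal C$ running over the sets of records in its coarse cells,

$$\|\Pi_kG\|_F^2=\sum_{\mathcal C}\frac1{\#\mathcal C}\sum_i\{\#(\mathcal S_i\cap\mathcal C)\}^2\le\frac{\lambda K}n\sum_iN_i^2=O_p(\lambda K).$$

Passing to $\Pi_k^+$ adds at most $\|G\|^2$, and $\|\Pi_k^+G\|\le\|G\|$. By (12),

$$\|\hat m-m^*\|^2=O_p(\lambda H)=o_p(n).$$

Since $\|A_k\|^2\le C_0^2b$, (11) also gives

$$\max_k\|A_k(\hat m-m^*)\|^2=O_p(b\lambda H)=o_p(n).\tag{13}$$

*Step 2: the cell totals.* With $\mathcal C$ now running over fine cells,

$$E(\|A_kG\varepsilon\|^2|\mathcal F)=\sum_iv(x_i)\sum_{\mathcal C}\Big(\sum_{j\in\mathcal S_i\cap\mathcal C}w_j\Big)^2\le nT_n.\tag{14}$$

The $i$th terms on the two sides agree whenever $\mathcal S_i$ lies in one cell. Candidate $k_*$ splits $\mathcal S_i$ only if $x_i$ is within $\delta+\max_j|x_{D(j)}-x_j|=O_p(\delta)$ of a cell boundary. There are $O_p(n\delta J^{1/d})=o_p(n)$ such respondents. By the Cauchy–Schwarz inequality and Assumption C, the sum of their $N_i^2$ is $o_p(n)$. So for $k=k_*$, (14) is an equality up to $o_p(n)$.

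Uniformly in $k$, we have $\|A_kG\|_F^2\le\sum_iW_i^2=O_p(n)$ and $\|A_kG\|^2s=O_p(bH)=o_p(n)$. By (12),

$$\max_k\|A_kG\varepsilon\|^2=nT_n+o_p(n).$$

Combining this with Step 1, (4) and the triangle inequality yields

$$\hat\sigma^2=\frac1n\sum_jw_j^2\{m(x_j)-\hat\mu\}^2+T_n+o_p(1).\tag{15}$$

Since $\hat\mu-\mu\to_p0$, Chebyshev's inequality completes the proof. ∎

Two cases with $d=1$ illustrate (10). If $x$ is released in $B$ equal bins, then $M=1$ and $B/n^{1/3}\to\infty$ suffices. If $x=s_\beta(u)$ for a known family of scores, uniformly Lipschitz in an unknown $\beta\in[-1,1]^{p_n}$, then a grid of mesh $1/n$ gives (8) with $\delta=r_n$ and $\log M=O(p_n\log n)$. The undisclosed score may therefore have $p_n=o(n/\log^3n)$ parameters.

Lemma 1(iii) and Slutsky's theorem give the following conclusion.

**Corollary 1.** *Assume the conditions of Lemma 1(iii). The interval (1) has coverage tending to $1-\alpha$ if it uses $\tilde\sigma$ under the conditions of Theorem 1(ii), or $\hat\sigma$ under those of Theorem 2. With $\tilde\sigma$ and only the conditions of Theorem 1(i), the lower limit of its coverage is at least $1-\alpha$.*

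## 4. Confidence Intervals for Quantiles

Let $F$ be the distribution function of $y$, and let $\hat F(t)=n^{-1}\sum_jw_jI(\tilde y_j\le t)$. For $q\in(0,1)$, put $\hat\theta=\hat F^{-1}(q)=\inf\{t:\hat F(t)\ge q\}$. Compute (5) or (9) with $\tilde y_j$ replaced by $I(\tilde y_j\le\hat\theta)$, and denote the result by $ns_n^2$. In (5), the families are still read from the original values. The interval of Woodruff (1952) becomes

$$CI=\big[\hat F^{-1}(q-z_\alpha s_n),\ \hat F^{-1}(q+z_\alpha s_n)\big].$$

**Theorem 3.** *Suppose that the superpopulation is fixed, Assumption A holds, the rule is NNI, $F$ is continuous, and $F(\theta)=q$ has a unique solution. Suppose that Assumption B holds for $I(y\le t)$, with the same $\Lambda$, for all $t$ near $\theta$. If $d>1$, suppose also that the matching bias for $I(y\le\theta)$ is $o_p(n^{-1/2})$.*

*(i) If (5) is used and Assumption D holds, then $\liminf P(\theta\in CI)\ge1-\alpha$. If $Q$ is identifying, then $P(\theta\in CI)\to1-\alpha$.*

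*(ii) If (9) is used and (8) and (10) hold, then $P(\theta\in CI)\to1-\alpha$.*

**Proof.** Let $m_t$, $v_t$ and $\sigma_n^2(t)$ refer to the variable $I(y\le t)$. By Lemma 1, $\hat\theta\to_p\theta$ and

$$\sqrt n\{\hat F(\theta)-q\}/\sigma_n(\theta)\to_dN(0,1).$$

Each jump of $\hat F$ comes from one family, so $\hat F(\hat\theta)=q+O_p(\log n/n)$. Almost surely no observation equals $\theta$. Hence $\theta\in CI$ exactly when $q-z_\alpha s_n\le\hat F(\theta)<q+z_\alpha s_n$. It remains to compare $ns_n^2$ with $\sigma_n^2(\theta)$.

(i) The records whose indicators differ at $\theta$ and $\hat\theta$ form whole families. Their total weight is $n|\hat F(\hat\theta)-\hat F(\theta)|=O_p(\sqrt n)$. Changing the threshold from $\theta$ to $\hat\theta$ therefore changes (5) by $O_p(\ell^2n^{-1/2}\log n)$. Theorem 1, applied at $\theta$, gives the result.

(ii) Choose grid points at which $F$ equals the multiples of $n^{-3}$ in $(0,1)$. With probability tending to one, no two $y_j$ lie in the same grid interval. If $\hat t$ is the right endpoint of the interval containing $\hat\theta$, then the indicators at $\hat t$ and $\hat\theta$ coincide, and $\hat t\to_p\theta$.

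In the proof of (15), the exceptional events from (12) have probability at most $4n^{-5}$. For indicator variables, all other bounds are free of $t$. Thus (15) holds uniformly over the grid points near $\theta$, and

$$ns_n^2=\frac1n\sum_jw_j^2\{m_{\hat t}(x_j)-q\}^2+\frac1n\sum_iW_i^2v_{\hat t}(x_i)+o_p(1).$$

Since $m_t$ is monotone in $t$ and $Em_t(x)=F(t)$ is continuous, $n^{-1}\sum_j|m_{\hat t}(x_j)-m_\theta(x_j)|\to_p0$. Moreover $|v_t-v_\theta|\le|m_t-m_\theta|\le1$. The Cauchy–Schwarz inequality and Assumption C now give $ns_n^2=\sigma_n^2(\theta)+o_p(1)$. ∎

## 5. Limits of Inference without Flags

We show that, for $d=1$, condition (10) cannot be weakened except possibly in the logarithmic factor of its second term.

Let $w_j=1$, let $x$ be uniform on $[0,1]$, let $y$ be binary, and use NNI. Divide $[0,1]$ into $B\le n$ equal bins. Each $u_j$ has $M$ coordinates in $\{1,\dots,B\}$. One coordinate, selected at random once for the whole file, is the bin containing $x_j$. The others are uniform and independent of everything else. The bin midpoints give $M$ candidates, one of which has error at most $1/B$, so Theorem 2 applies when $B\le n/\log n$ and (10) holds.

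Let $P_{p,\mu}$ be the distribution of the file when $\pi\equiv p$ and $m\equiv\mu$, and let $d_{TV}$ denote total variation distance.

**Theorem 4.** *Fix $p\in(0,1)$, put $\tau_p^2=(3-p^2)/(8p)>1/4$, and suppose that*

$$\frac{B}{n^{1/3}+\log M/\log n}\to0.\tag{16}$$

*There are priors on superpopulations with complete response, satisfying Assumptions A–B with $\sup|m-1/2|\to0$ and $E\Lambda(x)^2\to0$ uniformly on their supports, for which the resulting distribution $\bar P$ of the file has the following properties.*

*(i) $d_{TV}(P_{p,1/2},\bar P)\to0$.*

*(ii) $\sigma_n^2\to_p\tau_p^2$ in the first model and $\sigma_n^2\to_p1/4$ in the second. Hence no estimator computed from the file is consistent in both.*

*(iii) Suppose that an interval for $\mu$, computed from the file, has asymptotic coverage at least $1-\alpha$ under $P_{p,1/2+t/\sqrt n}$ for every real $t$. Then its expected length under $\bar P$ is at least $\{2\Phi^{-1}(1-\alpha)\tau_p+o(1)\}/\sqrt n$.*

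For example, a 95% interval that protects against a response rate of one half must have expected length at least about $2.73/\sqrt n$ for some populations in which nothing was imputed. With flags, the length would be $1.96/\sqrt n$.

The proof uses a normal approximation in total variation. Write $[Z]$ for the integer nearest to $Z$.

**Lemma 2.** *Let $S=\sum_i\nu_i\xi_i$, where the $\xi_i$ are independent Bernoulli variables with a common mean in $[1/4,3/4]$ and the $\nu_i$ are positive integers. Suppose that at least $cL$ of the $\nu_i$ equal one and that $\sum_i\nu_i^3\le CL$. If $Z$ is normal with the mean and variance of $S$, then $d_{TV}(S,[Z])=O(L^{-1/2})$, with a constant depending only on $c$ and $C$.*

**Proof.** Write $S=S_1+S_2$, where $S_1$ contains half of the terms with $\nu_i=1$. Both parts have variance of order $L$. A sum of independent variables $X_i$ can be coupled to a normal variable with the same mean and variance at expected distance at most $\sum_iE|X_i-EX_i|^3/\sum_i\mathrm{Var}(X_i)$ (Goldstein (2010)). So there are independent couplings $(S_1,Z_1)$ and $(S_2,Z_2)$ with expected distances $O(1)$.

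The binomial distribution is unimodal, so $d_{TV}(S_1,S_1+1)=\max_sP(S_1=s)=O(L^{-1/2})$. This gives $d_{TV}(S,S_1+[Z_2])=O(L^{-1/2})$. Next, $S_1+[Z_2]=[S_1+Z_2]$, and

$$d_{TV}(S_1+Z_2,Z_1+Z_2)\le E|S_1-Z_1|\big/\sqrt{\mathrm{Var}(Z_2)}=O(L^{-1/2}).$$

The two bounds prove the lemma. ∎

**Proof of Theorem 4.** According to which term of the denominator in (16) is larger, we may assume that either $B^3/n\to0$ or $B\log n/\log M\to0$. Steps 1–4 treat the first case, and Step 5 reduces the second to it. Throughout, $\mu=1/2+t/\sqrt n$ with $t$ fixed.

Put $L=n/B$, so that $L\ge n^{2/3}$ for large $n$. Let $n_k$ be the number of records in bin $k$ and $S_k$ the number of them with $\tilde y_j=1$. The records are exchangeable. In all of our models, the file can therefore be generated from the table $(n_k,S_k)_{k\le B}$ by the same randomization, and it suffices to compare tables. Let $\mathcal N_\mu$ be the distribution of

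$$\big(n_k,\ [\mu n_k+\tau_p\sqrt L\,\zeta_k]\big)_{k\le B},\tag{17}$$

where the $\zeta_k$ are i.i.d. standard normal and independent of the multinomial counts $n_k$.

*Step 1: family sizes.* The ordered covariates are the first $n$ points of a unit-rate Poisson process, divided by the next point. Rescaling does not affect NNI. Mark each point of the process as a respondent with probability $p$. Apart from the last, the families in the sample are families of this infinite process.

Gaps between respondents are independent exponential variables with mean $1/p$. Each respondent after the first receives the nonrespondents in half of each adjacent gap. The family sizes after the first thus form a stationary 1-dependent sequence. Each is distributed as $N$, where $N-1$ is Poisson with random mean $(1-p)\Gamma/(2p)$ and $\Gamma$ is a sum of two independent standard exponential variables. All moments of $N$ are finite, and

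$$P(N=1)>0,\qquad EN=1/p,\qquad pEN^2=\frac{3-p^2}{2p}=4\tau_p^2.$$

Let $g(N)$ be $I(N=1)$, $N^2$ or $N^3$. The variables $g(N_i)-pE\{g(N)\}N_i$ are centered and 1-dependent. Apply Rosenthal's inequality separately to the even and odd terms. For every $r\ge2$, a sum of at most $2L$ consecutive terms exceeds $L^{2/3}$ in absolute value with probability $O(L^{-r/6})$. For large $r$, a union bound covers all of the at most $n^2$ relevant sums. With probability tending to one we also have $\max_k|n_k-L|\le L^{2/3}$ and $\max_iN_i\le C\log n$.

Call a family *inner* if it is contained in one bin and is neither the first nor the last. Each bin contains $O(\log n)$ records outside its inner families. With probability tending to one, therefore, for every bin $k$ and all three functions $g$,

$$\sum_{i\text{ inner in bin }k}g(N_i)=pE\{g(N)\}L+O(L^{2/3}).\tag{18}$$

In particular, $\sigma_n^2=\mu(1-\mu)n^{-1}\sum_iN_i^2\to_p\tau_p^2$.

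*Step 2: the imputed table.* Condition on covariates and response indicators for which the bounds of Step 1 hold, and on the $y$-values of the families that are not inner. The $S_k$ are then independent, with means $\mu n_k+O(\log n)$ and variances $\tau_p^2L\{1+O(L^{-1/3})\}$. By (18) and Lemma 2, replacing all of them by rounded normal variables costs $O(BL^{-1/2})=O\{(B^3/n)^{1/2}\}=o(1)$ in total variation.

The Kullback–Leibler divergence between this normal vector and the one in (17), before rounding, is

$$O(BL^{-1}\log^2n+BL^{-2/3})=o(1).$$

By Pinsker's inequality, the table under $P_{p,\mu}$ is within $o(1)$ of $\mathcal N_\mu$.

*Step 3: the fully observed table.* Let $\psi$ be the symmetric triangular density on $[0,1]$. Take $\pi\equiv1$ and

$$m(x)=\frac12+\sum_{k=1}^B\gamma_k\psi(Bx-k+1),$$

where the $\gamma_k$ are i.i.d. normal with mean zero and variance $(\tau_p^2-1/4)/L$. When $B=1$, use $\psi\equiv1$ instead. The smoothness condition in Assumption B holds with $\Lambda=4B|\gamma_k|$ on bin $k$, because the triangles vanish at the ends of the bins. The prior mean of $E\Lambda(x)^2=16B\sum_k\gamma_k^2$ is $O(B^3/n)$.

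Restrict the prior to the event that $\max_k|\gamma_k|\le L^{-1/3}$ and $E\Lambda(x)^2\le(B^3/n)^{1/2}$. This event has probability tending to one. The restricted prior has the stated properties, and under it $\sigma_n^2\to_p1/4$.

Given the $\gamma_k$ and the $n_k$, the $S_k$ are independent binomial variables with $n_k$ trials and success probabilities $1/2+\gamma_k$. When $\max_k|n_k-L|\le L^{2/3}$, their variances are $(L/4)\{1+O(L^{-1/3})\}$. As in Step 2, we may replace them, at total cost $o(1)$, by rounded normal variables with means $n_k/2+n_k\gamma_k$ and variance $L/4$.

Now remove the restriction on the prior, again at cost $o(1)$, and integrate out the $\gamma_k$. The normal variables remain independent, with means $n_k/2$ and variances

$$L/4+n_k^2(\tau_p^2-1/4)/L=\tau_p^2L\{1+O(L^{-1/3})\}.$$

The same divergence bound shows that the table under $\bar P$ is within $o(1)$ of $\mathcal N_{1/2}$. This proves (i) and (ii).

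*Step 4: length.* In (17) before rounding, the log-likelihood ratio of $\mu$ to $1/2$ is normal given the $n_k$. Its variance is

$$\frac{t^2\sum_kn_k^2}{nL\tau_p^2}\to_p\frac{t^2}{\tau_p^2}.$$

By the Neyman–Pearson lemma, a possibly randomized event of probability at least $1-\alpha-o(1)$ at $\mu$ has probability at least $\Phi(z-|t|/\tau_p)-o(1)$ at $1/2$, where $z=\Phi^{-1}(1-\alpha)$. By Steps 2–3, this lower bound applies to the $\bar P$-probability that the interval contains $1/2+t/\sqrt n$. As in Pratt (1961), we integrate over $t$. Fubini's theorem and Fatou's lemma give

$$\liminf\sqrt n\,\bar E(\text{length})\ge\int\Phi(z-|t|/\tau_p)\,dt=2\tau_pE(z-\zeta_1)_+\ge2\tau_pz.$$

This proves (iii).

*Step 5: many candidates.* Suppose now that $B\log n/\log M\to0$. Let $V$ be the vector of true bin labels and $Y=(\tilde y_1,\dots,\tilde y_n)$. Let $\rho(V,Y)$ be their joint probability divided by the product of their marginal probabilities, and let $I=E\log\rho(V,Y)$ be their mutual information.

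Replacing the marginal distribution of $Y$ by the i.i.d. Bernoulli($\mu$) distribution can only increase this expectation. By exchangeability, $P(Y|V)\le\prod_k\binom{n_k}{S_k}^{-1}$. Also, the binomial probability of $s$ successes in $r\ge1$ trials is at least

$$(r+1)^{-1}\exp\Big\{-\frac{(s-\mu r)^2}{r\mu(1-\mu)}\Big\}.$$

Given the covariates and response indicators, $S_k$ has mean $\mu n_k$ and variance at most $\mu(1-\mu)n_k\max_iN_i$. Using the event $E_n$ from Lemma 1, we obtain

$$I\le B\{\log(n+1)+E\max_iN_i\}+o(1)=O(B\log n).$$

The rest is the covering argument of Han and Verdú (1993). Let $P'$ be the distribution under which $Y$ has its actual marginal distribution and is independent of all $M$ columns $V_1,\dots,V_M$ of released labels. The likelihood ratio of $P_{p,\mu}$ to $P'$ is $M^{-1}\sum_l\rho(V_l,Y)$. Under $P'$ and given $Y$, its terms are i.i.d. with mean one. Split each term according to whether it exceeds $\sqrt M$, and bound the variance of the smaller part. This gives

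$$2d_{TV}(P_{p,\mu},P')\le M^{-1/4}+2P\{\rho(V,Y)>\sqrt M\}\le M^{-1/4}+\frac{4(I+1)}{\log M}\to0.$$

The last inequality uses Markov's inequality and $E\{\log\rho(V,Y)\}_+\le I+1$.

Under $P'$, the file is the file for a single bin with independent labels attached. The prior in Step 3 for a single bin has constant $m$, so its labels are also independent of the outcomes. Steps 1–4 with $B=1$ complete the proof. ∎

## 6. Discussion

Under our assumptions, the results show what an agency that matches on one variable needs to release so that users can compute their own intervals. For a continuous item, the completed values and a noisy copy of the matching variable suffice. The same is true of a categorical item that shares its donors with a continuous one. For a categorical item on its own, the matching variable must be released in at least of the order of $n^{1/3}$ bins, and any larger order suffices. The formula for the matching score can be withheld if it belongs to a list that is not too long.

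The lower bound concerns uniform consistency over the class in Assumption B, with the response rate withheld, and is proved only for $d=1$. We have not settled the boundary case $B\asymp n^{1/3}$, the logarithmic gap in the term $\log M$, or the sharpness of $n^{d/(d+2)}$ for $d>1$. For $d>1$, our estimators recover the variance but do not remove the matching bias, so the coverage statements require that bias to be negligible.

Assumption A excludes a score fitted to the outcomes of the same sample, as well as clustered or informative sampling. Theorem 1 gives no rate of convergence. Its proof involves an inverse problem, and we would expect slow convergence under heavy masking. The finite-sample behavior of both estimators remains to be studied.
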